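\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Collision times of multivariate Bessel processes with anisotropic noise and the exact range of their Hausdorff dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hufnagel and Andraus showed that the times at which a multivariate Bessel process hits the boundary of its Weyl chamber have Hausdorff dimension $\max\{0,1/2-k_*\}$, where $k_*$ is the smallest multiplicity of a wall. We determine how far this formula extends when the noise has any constant positive definite covariance matrix and the couplings are any positive constants, the multiplicity of a wall being its coupling-to-variance ratio. The formula is always a lower bound. It is exact for every reduced root system if the covariance has condition number at most $3$, and dihedral examples show that $3$ is optimal. For an irreducible root system of rank at least two, we find all values that the dimension can take with given wall multiplicities. If these all equal $k$, the supremum is $\max\{0,1/2-k(1-\cos(\pi/h))\}$, where $h$ is the Coxeter number. For $N\geq3$ repelling particles with independent noises, we choose variances and couplings so that the blocks of consecutive particles that collide form any prescribed family. For example, all $N$ particles may collide although no smaller group ever does so on its own.
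\end{abstract}

\section{Introduction and main results}

Multivariate Bessel processes, also called radial Dunkl processes, are diffusions that are kept inside a Weyl chamber $W$ by a logarithmic repulsion from the hyperplanes of a root system $R$. The simplest one solves the stochastic differential equation (SDE)
\[\ud Z(t)=\ud B(t)+\frac{k}{Z(t)}\,\ud t,\]
and its zero set has Hausdorff dimension $(1/2-k)_+$, where $a_+:=\max\{0,a\}$. Hufnagel and Andraus proved that this rank-one value, taken at the smallest multiplicity, is also the dimension of the collision times for the Dyson model \cite{HA21} and for every reduced root system \cite{HA23}. In particular, the number of particles plays no role.

Their proof uses the isotropy of the noise and the reflection invariance of the drift. To find out how much of this symmetry is needed, we study the SDE
\begin{equation}\label{eq:SDE}
\ud X(t)=A^{1/2}\,\ud B(t)+\sum_{\alpha\in R_+}c(\alpha)\frac{\alpha}{\ip{\alpha}{X(t)}}\,\ud t,\qquad X(0)\in W.
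\end{equation}
Throughout, $R$ is reduced and spans the ambient space, and its roots have unit length. We call the pair $(A,c)$ \emph{regular} if the covariance matrix $A$ is positive definite and all couplings $c(\alpha)$ are positive. The role of the multiplicities is now played by the ratios
\[k(\alpha):=\frac{c(\alpha)}{\ip{\alpha}{A\alpha}},\qquad k_*:=\min_{\beta\in\Delta}k(\beta),\]
where $\Delta$ is the set of simple roots, which are the inner normals of the walls of $W$. We write $X^{-1}(S):=\{t>0:X(t)\in S\}$. The formula in question is
\begin{equation}\label{eq:formula}
\dim X^{-1}(\partial W)=\Big(\frac12-k_*\Big)_+\quad\text{almost surely.}
\end{equation}
For $A=\Id$ and reflection-invariant $c$, this is the main theorem of \cite{HA23}.

The furthest extension of that theorem known to us is due to Andraus, Hufnagel and Ma{\l}ecki \cite{AHM}. They treat the classical root systems with variable coefficients and bound the dimension in terms of the same ratios at the simple roots. Their key step is that two walls are never hit at once, which extends earlier results of C\'epa and L\'epingle \cite{CL07,Lep10}. They assume, as does Ma{\l}ecki \cite{Mal}, that colliding particles have equal variances. Graczyk and Ma{\l}ecki \cite{GM} allow unequal variances under conditions that exclude all collisions. For correlated noise in a quadrant, L\'epingle \cite{Lep15} gives sufficient conditions for avoiding the corner, and a case with degenerate interaction in which it is reached. A triple collision of squared Bessel particles at zero, where their coefficients vanish, appears in \cite{LMS}. When the repulsion is replaced by reflection, it is known that corners can be hit and that unequal variances can cause triple collisions \cite{VW,Wil,IK,Sar}. In that setting, however, the individual walls are always hit as well.

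Our first result identifies the amount of anisotropy that \eqref{eq:formula} tolerates.

\begin{theorem}\label{th:three}
Let $(A,c)$ be regular, and let $\Lambda$ be the ratio of the largest to the smallest eigenvalue of $A$. Then $\dim X^{-1}(\partial W)$ almost surely equals a constant $\Theta(A,c)$ that does not depend on the starting point, and
\begin{equation}\label{eq:three}
\Big(\frac12-k_*\Big)_+\leq\Theta(A,c)\leq\Big(\frac12-\min\Big\{k_*,\frac{1+4k_*}{2\Lambda}\Big\}\Big)_+.
\end{equation}
For any given $k_*>0$ and $\Lambda\geq1$, the right-hand side is the supremum of $\Theta$ over all dihedral root systems and all regular pairs with these two values. In particular, \eqref{eq:formula} holds whenever $\Lambda\leq3$, and for every $\Lambda>3$ there is a regular pair for which it fails.
\end{theorem}

Next, we fix the root system and put no bound on $\Lambda$.

\begin{theorem}\label{th:range}
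Let $R$ be irreducible of rank at least two. Fix numbers $k(\beta)>0$ for $\beta\in\Delta$, and let $\lambda$ be the smallest eigenvalue of the matrix
\[\Gamma:=\Big(\sqrt{k(\beta)k(\beta')}\,\ip{\beta}{\beta'}\Big)_{\beta,\beta'\in\Delta}.\]
The set of values of $\Theta$ on the regular pairs with these wall multiplicities is exactly
\[\Big\{\Big(\frac12-\mu\Big)_+:\ \lambda<\mu\leq k_*\Big\}.\]
\end{theorem}

The two ends of the range thus come from the smallest diagonal entry and the smallest eigenvalue of $\Gamma$. If all walls have multiplicity $k$, then $\lambda=k(1-\cos(\pi/h))$, where $h$ is the Coxeter number of $R$ \cite{Cox}.

The formula can also fail without any correlation between the noises. Consider ordered particles $X_1\leq\dots\leq X_N$ that solve
\begin{equation}\label{eq:particles}
\ud X_i(t)=\sigma_i\,\ud B_i(t)+\sum_{j\neq i}\frac{c_{ij}}{X_i(t)-X_j(t)}\,\ud t,\qquad \sigma_i>0,\quad c_{ij}=c_{ji}>0,
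\end{equation}
with independent Brownian motions $B_i$. The multiplicities are $k_{ij}=2c_{ij}/(\sigma_i^2+\sigma_j^2)$. With $X_0=-\infty$ and $X_{N+1}=\infty$, the collision times of the block $[i,j]$, $i<j$, are
\[\cT_{ij}:=\{t>0:X_{i-1}(t)<X_i(t)=\dots=X_j(t)<X_{j+1}(t)\}.\]

\begin{theorem}\label{th:particles}
Let $N\geq3$.
\begin{enumerate}
\item[(a)] Fix $k>0$. The set of values of $\Theta$ on the systems \eqref{eq:particles} with $k_{i,i+1}=k$ for all $i$ is exactly
\[\Big\{\Big(\frac12-\mu\Big)_+:\ \frac{Nk}{2(N-1)}<\mu\leq k\Big\}.\]
\item[(b)] Let $d_{ij}\in[0,1/(2N^2)]$, $1\leq i<j\leq N$, be arbitrary. There is a system \eqref{eq:particles} such that, from every starting point and almost surely, $\dim\cT_{ij}=d_{ij}$ for all $i<j$, and $\cT_{ij}=\emptyset$ whenever $d_{ij}=0$.
\end{enumerate}
\end{theorem}

The best upper bound in (a) depends on the particle number. We shall see that $\Theta=0$ means that there are no collisions. Hence a common multiplicity $k$ of neighboring particles rules out collisions in all systems \eqref{eq:particles} if and only if $k\geq1$, whereas the threshold for equal variances is $1/2$ \cite{CL97,Demni}. By (b), there is no constraint at all on which blocks collide.

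Finally, there are two ways to retain reflection invariance, and they give opposite answers. For $I\subseteq\Delta$, let $F_I$ be the set of points of $W$ at which exactly the simple roots in $I$ vanish, and let $R_I^+$ be the set of positive roots in the span of $I$. Connectedness of $I$ refers to the Coxeter graph.

\begin{theorem}\label{th:invariant}
\begin{enumerate}
\item[(a)] Fix a positive reflection-invariant function $k$ on $R$, and let $c(\alpha)=k(\alpha)\ip{\alpha}{A\alpha}$. Then \eqref{eq:formula} holds for every positive definite $A$. For connected $I\neq\emptyset$, the supremum over these $A$ of the almost sure value of $\dim X^{-1}(F_I)$ is
\[\Big(\frac12-\frac1{|I|}\sum_{\alpha\in R_I^+}k(\alpha)\Big)_+.\]
For \eqref{eq:particles} with all multiplicities equal to $k$, the supremum of $\dim\cT_{ij}$ over the variances is $(1-mk)_+/2$, where $m=j-i+1$.
\item[(b)] Let $R$ be irreducible of rank at least two, and fix a positive reflection-invariant function $c$. There is a positive definite $A$ such that, almost surely, $X^{-1}(\partial W)=X^{-1}(\{0\})$ and this set has positive dimension. For this $A$ we have $k_*\geq1/2$, so \eqref{eq:formula} fails.
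\end{enumerate}
\end{theorem}

In (b) the drift is exactly that of \cite{HA23}, and only the noise is changed. The particle system in (a) is the driving SDE of multiple SLE$_\kappa$ with unequal constant speeds and $k=4/\kappa$ \cite{BBK}, continued past its collisions. Some choice of speeds therefore makes $m$ of its particles collide if and only if $\kappa>4m$.

The upper bounds come from comparing $\|X\|$ with Bessel processes, as in \cite{CL07,IK}. The main work is to show that they are sharp. For suitable covariances of rank one, the process started at the origin moves along a ray, and its zero set is that of a classical Bessel process. Convergence of paths does not transfer this to regular pairs, because a small perturbation of a path can remove all its zeros. We prove that the dimension is nevertheless continuous in $(A,c)$ up to these degenerate pairs, using that solutions driven by the same noise approach each other. The perturbations in our examples are obtained from this continuity, and we do not quantify their size.

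Section~\ref{sc:setting} collects the facts we need about the SDE and about zero sets. Section~\ref{sc:origin} treats collisions at the origin and contains the continuity theorem. In Section~\ref{sc:general} we pass to all faces of $W$ and prove Theorems~\ref{th:three} and~\ref{th:range}. Theorems~\ref{th:particles} and~\ref{th:invariant} are proved in Sections~\ref{sc:particles} and~\ref{sc:invariant}.

\section{Setting, definitions, and properties}\label{sc:setting}

\subsection{Multivariate Bessel process with anisotropic noise}

We refer to \cite{Hum} for root systems. Let $V$ be the Euclidean space spanned by $R$. The simple roots form a basis of $V$, every positive root is a non-negative combination of them, and $\ip{\beta}{\beta'}\leq0$ for distinct simple roots. The Weyl chamber is $W=\{x\in V:\ip{\beta}{x}\geq0\text{ for all }\beta\in\Delta\}$. For $x\in W$, let $\cN(x)$ be the convex cone generated by the simple roots that vanish at $x$. This is the inner normal cone of $W$ at $x$.

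We need degenerate pairs as limits, so let $A\neq0$ be positive semidefinite and let $c\geq0$. Put
\[b_c(x):=\sum_{\alpha:\,c(\alpha)>0}c(\alpha)\frac{\alpha}{\ip{\alpha}{x}},\qquad \gamma:=\sum_{\alpha\in R_+}c(\alpha),\qquad\delta:=\tr A+2\gamma.\]
Given $x\in W$ and a continuous path $M$ with $M(0)=0$, we look for a continuous path $X$ in $W$ such that
\begin{equation}\label{eq:reflected}
X(t)=x+M(t)+\int_0^tb_c(X(s))\,\ud s+\int_0^t\nu(s)\,\ud\ell(s).
\end{equation}
Here each term of $b_c(X)$ is locally integrable, $\ell$ is continuous and non-decreasing, and $\nu(s)$ is a unit vector in $\cN(X(s))$ for $\ud\ell$-almost every $s$. The next lemma follows the arguments of \cite{CL97,Lep10}.

\begin{lemma}\label{lm:exist}
Equation \eqref{eq:reflected} has a unique solution $X^x$. For $M=A^{1/2}B$ it is an adapted strong Markov process. If $(A,c)$ is regular, the last term vanishes almost surely, so $X^x$ is the unique strong solution of \eqref{eq:SDE} in $W$.
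\end{lemma}

\begin{proof}
Let $\Phi=-\sum_{c(\alpha)>0}c(\alpha)\log\ip{\alpha}{\cdot}$ on $W$ and $\Phi=\infty$ elsewhere. This function is convex and lower semicontinuous, and its domain has non-empty interior. On that domain $\partial\Phi=-b_c-\cN$. For such a function, C\'epa's theorem \cite{Cepa} gives a continuous path $X=x+M+K$ in the closure $W$ of the domain, with $K$ locally of bounded variation and $K(0)=0$, such that
\[\ip{X-y}{\ud K+z\,\ud t}\leq0\quad\text{whenever }z\in\partial\Phi(y).\]
The path depends continuously and non-anticipatively on $(x,M)$.

Decompose $\ud K=g\,\ud t+\nu'\,\ud\ell'$ with $\ud\ell'$ singular, and apply the inequality on a countable dense subset of the graph of $\partial\Phi$. Maximal monotonicity gives $-g\in\partial\Phi(X)$ almost everywhere. The singular part satisfies $\ip{X-y}{\nu'}\leq0$ for all $y\in W$, which means $\nu'\in\cN(X)$. Pairing $\ud K$ with an interior vector of $W$ shows that each term is integrable. This proves \eqref{eq:reflected}.

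For $x,x'\in W$ at which the drifts are defined, and for $\nu\in\cN(x)$, we have
\begin{equation}\label{eq:monotone}
\ip{x-x'}{\nu}\leq0,\qquad\ip{x-x'}{b_c(x)-b_{c'}(x')}\leq\sum_{\alpha\in R_+}\Big(\sqrt{c(\alpha)}-\sqrt{c'(\alpha)}\Big)^2.
\end{equation}
The second inequality follows root by root from $cy'/y+c'y/y'\geq2\sqrt{cc'}$. Taking $c'=c$, we find that for two solutions with the same $M$,
\begin{equation}\label{eq:contraction}
t\mapsto\|X^x(t)-X^y(t)\|\quad\text{is non-increasing.}
\end{equation}
This gives uniqueness, hence the flow property and the strong Markov property.

Let $(A,c)$ be regular, and put $Y=\ip{\beta}{X}$ for $\beta\in\Delta$. Since $1/Y$ is locally integrable, the set $\{Y=0\}$ is Lebesgue-null, and the occupation times formula shows that the local time of $Y$ at zero vanishes. Tanaka's formula then gives
\[0=\mathbf 1_{\{Y=0\}}\,\ud Y=\mathbf 1_{\{Y=0\}}\ip{\beta}{\nu}\,\ud\ell.\]
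Thus, $\ud\ell$-almost everywhere, $\nu$ is orthogonal to all generators of the cone $\cN(X)$ that contains it. This forces $\ud\ell=0$.
\end{proof}

From now on $M=A^{1/2}B$. By uniqueness, replacing $(x,M)$ by $(rx,rM(\cdot/r^2))$ replaces $X$ by $rX(\cdot/r^2)$. We call this the \emph{scaling property}. Since $\ip{x}{b_c(x)}=\gamma$ and $\ip{X}{\nu}=0$, It\^o's formula gives
\begin{equation}\label{eq:radial}
\ud\|X\|^2=2\ip{X}{\ud M}+\delta\,\ud t.
\end{equation}
By Lenglart's inequality \cite[Proposition IV.4.7]{RY}, for $0<p<1$ and every stopping time $\tau$,
\begin{equation}\label{eq:Lenglart}
\E\sup_{t\leq\tau}\|X^0(t)\|^{2p}\leq\frac{2-p}{1-p}\,\delta^p\,\E\tau^p.
\end{equation}
Let $X'$ be the solution for another pair $(A',c')$, with the same starting point and the same $B$. It\^o's formula and \eqref{eq:monotone} show that, for stopping times $\tau\leq T$,
\begin{equation}\label{eq:stability}
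\E\|X(\tau)-X'(\tau)\|^2\leq T\eta,\qquad\eta:=\tr\big[(A^{1/2}-A'^{1/2})^2\big]+2\sum_{\alpha\in R_+}\Big(\sqrt{c(\alpha)}-\sqrt{c'(\alpha)}\Big)^2.
\end{equation}
In particular, $\Pbb(\sup_{t\leq T}\|X(t)-X'(t)\|\geq\varepsilon)\leq T\eta/\varepsilon^2$.

\subsection{Hausdorff dimension of self-similar zero sets}

Hausdorff dimension is monotone, and the dimension of a countable union is the supremum of the dimensions. We also use the following classical facts \cite[Chapters 2, 3 and 5]{Ber}.
\begin{itemize}
\item Suppose that the zero set of a continuous strong Markov process started at zero is invariant in law under dilations. Then it is $\{0\}$, or $[0,\infty)$, or the closed range of a stable subordinator of some index $\theta\in(0,1)$.
\item In the last case the set is almost surely unbounded, and its intersection with each interval $[0,t]$, $t>0$, has dimension $\theta$. The reciprocal of its first point after time $1$ has the $\mathrm{Beta}(\theta,1-\theta)$ distribution.
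\end{itemize}
These facts apply to $X^0$, which is not identically zero because $A\neq0$. We denote the index by $\theta(A,c)$, and set $\theta(A,c)=0$ if the zero set is $\{0\}$. With $D:=\inf\{t\geq1:X^0(t)=0\}$, we have in both cases
\begin{equation}\label{eq:moments}
\theta=\E[1/D],\qquad\text{and for }p>0,\quad\E D^p<\infty\iff p<\theta.
\end{equation}
Multiplying $A$ and $c$ by the same positive constant amounts to a linear time change, so it leaves $\theta$ unchanged.

\section{Collisions at the origin}\label{sc:origin}

We first bound $\theta$ and compute it for some degenerate pairs. We then prove the continuity that connects these pairs to regular ones.

\begin{lemma}\label{lm:radial}
Let $a_-$ and $a_+$ be the minimum and the maximum of $\ip{x}{Ax}$ over unit vectors $x\in W$. Then
\[\Big(1-\frac{\delta}{2a_-}\Big)_+\leq\theta(A,c)\leq\Big(1-\frac{\delta}{2a_+}\Big)_+\leq\frac12,\]
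where the left-hand side is read as zero if $a_-=0$.
\end{lemma}

\begin{proof}
The last inequality holds because $\delta\geq\tr A\geq a_+$. Put $Q=\|X^0\|^2$. By \eqref{eq:radial}, the drift of $Q^p$ on $[1,D)$ is
\[pQ^{p-1}\big(\delta-2(1-p)a(t)\big),\qquad a(t):=\ip{X^0}{AX^0}/Q\in[a_-,a_+].\]
Suppose that $(1-\delta/(2a_+))_+<p<\theta$. Then the drift is non-negative, and $\sup_{t\leq D}Q(t)^p$ is integrable by \eqref{eq:Lenglart} and \eqref{eq:moments}. Localization and dominated convergence give $\E Q(1)^p\leq\E Q(D)^p=0$. This contradicts $\E Q(1)=\delta>0$ and proves the upper bound.

For the lower bound, suppose that $p:=1-\delta/(2a_-)>0$. Now $Q(t\wedge D)^p$, $t\geq1$, is a non-negative supermartingale. Let $C=\E Q(1)^p$ and $\tau=D\wedge\inf\{t\geq1:Q(t)\geq L\}$. Then $\Pbb(\tau<D)\leq CL^{-p}$. Moreover, \eqref{eq:radial} gives, for $t\geq1$,
\[\delta\,\E[(t\wedge\tau)-1]\leq\E[Q(t\wedge\tau);\,Q(1)<L]\leq L^{1-p}\,\E Q(t\wedge\tau)^p\leq CL^{1-p}.\]
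By Markov's inequality, $\Pbb(D>1+L)\leq C(1+1/\delta)L^{-p}$. Hence $\theta\geq p$ by \eqref{eq:moments}.
\end{proof}

\begin{lemma}\label{lm:ray}
Let $A=vv^{\top}$, where $v\in W\setminus\{0\}$ satisfies $\ip{\alpha}{v}>0$ whenever $c(\alpha)>0$. If $\mu v-b_c(v)\in\cN(v)$ for some $\mu>0$, then $\theta(A,c)=(1/2-\mu)_+$.
\end{lemma}

\begin{proof}
Here $M=vB'$ for a standard real Brownian motion $B'$. Let $Z$ be the Bessel process with $Z(0)=0$ and $\ud Z=\ud B'+\mu Z^{-1}\ud t$. Then
\[\ud(Zv)=\ud M+b_c(Zv)\,\ud t+Z^{-1}\big(\mu v-b_c(v)\big)\,\ud t,\]
which has the form \eqref{eq:reflected}. By uniqueness $X^0=Zv$, so $X^0$ and $Z$ have the same zero set.
\end{proof}

Let $\cP$ be the set of pairs $(A,c)$ for which the range of $A$ contains a vector $v$ with $\ip{v}{x}>0$ for all $x\in W\setminus\{0\}$. Any combination of all simple roots with positive coefficients is such a vector. In particular, $\cP$ contains the regular pairs.

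\begin{theorem}[Continuity of the Hausdorff dimension]\label{th:continuity}
The function $\theta$ is continuous at every point of $\cP$.
\end{theorem}

\begin{proof}
Let $(A_n,c_n)\to(A,c)$. By \eqref{eq:stability}, every subsequence has a further subsequence along which the solutions started at zero converge locally uniformly, almost surely. Limits of zeros are zeros, so $\liminf D_n\geq D$ along it. Fatou's lemma and $\theta=\E[1/D]$ give $\limsup\theta(A_n,c_n)\leq\theta(A,c)$.

For the converse, fix $(A,c)\in\cP$ and $0<p<\theta(A,c)$. Note that $2p<1$ by Lemma~\ref{lm:radial}. We show that $\theta(A',c')>p$ for all pairs close to $(A,c)$.

\smallskip\noindent\emph{Step 1: solutions with the same noise approach each other.} Put
\[\rho(t):=\sup\{\|X^x(t)-X^0(t)\|:x\in W,\ \|x\|\leq1\}.\]
By \eqref{eq:contraction}, $\rho$ is non-increasing and at most $1$. We claim that $\rho(t)\to0$ almost surely.

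We first show that $\Pbb(\rho(1)\leq\varepsilon)>0$ for each $\varepsilon>0$. Take $v$ from the definition of $\cP$, scaled so that $\ip{v}{x}\geq\|x\|$ on $W$. Let $\widetilde X^x$ and $\widetilde\rho$ be built from the driving path $M(t)-Lvt$, where $L>0$. As in \eqref{eq:radial},
\[2L\int_0^1\E\|\widetilde X^x(t)\|\,\ud t\leq\|x\|^2+\delta.\]
Together with \eqref{eq:contraction}, this gives, for $\|x\|\leq1$,
\[\E\|\widetilde X^x(1)-\widetilde X^0(1)\|\leq\int_0^1\E\big[\|\widetilde X^x(t)\|+\|\widetilde X^0(t)\|\big]\,\ud t\leq\frac{1+\delta}{L}.\]
Apply this to the points of a finite $\varepsilon/2$-net of the unit ball in $W$, and use \eqref{eq:contraction} for the remaining points. It follows that $\Pbb(\widetilde\rho(1)\leq\varepsilon)>0$ for large $L$. Since $v$ is in the range of $A$, the two driving paths have equivalent laws on $[0,1]$ by the Cameron--Martin theorem. Hence $\Pbb(\rho(1)\leq\varepsilon)>0$.

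Let $S_0=0$, and let $S_{n+1}$ be the first zero of $X^0$ in $[S_n+1,\infty)$. These times are finite because $\theta(A,c)>0$. At time $S_n$, all solutions in the definition of $\rho$ lie in the unit ball. Therefore $\rho(S_n+1)$ is bounded by the copy of $\rho(1)$ built from the increments of $B$ on $[S_n,S_n+1]$. These copies are independent, so almost surely one of them is at most $\varepsilon$. The claim follows.

\smallskip\noindent\emph{Step 2: an estimate on a bounded time interval.} Choose $s>0$ with $\E\rho(s)^{2p}\leq1/8$. The first zero $D_s$ of $X^0$ in $[s,\infty)$ has the law of $sD$, so $\E D_s^p<\infty$. By \eqref{eq:Lenglart} and dominated convergence, there is $T\geq s$ such that $\tau:=D_s\wedge T$ satisfies $\E\|X^0(\tau)\|^{2p}\leq1/8$. We now keep $\tau=\tau(B)$ fixed as a stopping time of $B$.

Let $(A',c')$ be so close to $(A,c)$ that $(T\eta)^p\leq1/4$ in \eqref{eq:stability}, and denote its solutions by $Y^x$. Since $r\mapsto r^{2p}$ is subadditive and $\tau\geq s$, every unit vector $x\in W$ satisfies
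\begin{equation}\label{eq:half}
\E\|Y^x(\tau)\|^{2p}\leq\E\|Y^x(\tau)-X^x(\tau)\|^{2p}+\E\rho(s)^{2p}+\E\|X^0(\tau)\|^{2p}\leq\frac12.
\end{equation}

\smallskip\noindent\emph{Step 3: iteration.} Define stopping times $t_n$ and radii $r_n:=\|Y^0(t_n)\|$, starting from $t_0=1$. If $r_n=0$, put $t_{n+1}=t_n$. Otherwise put
\[t_{n+1}:=t_n+r_n^2\,\tau(B^{(n)}),\qquad B^{(n)}(t):=r_n^{-1}\big(B(t_n+r_n^2t)-B(t_n)\big).\]
The strong Markov property, scaling and \eqref{eq:half} give $\E r_{n+1}^{2p}\leq\frac12\E r_n^{2p}$. Consequently $r_n\to0$ almost surely, and $t_\infty:=\lim t_n$ satisfies
\[\E t_\infty^p\leq1+T^p\sum_{n\geq0}\E r_n^{2p}<\infty.\]
By continuity $Y^0(t_\infty)=0$. The first zero of $Y^0$ in $[1,\infty)$ thus has a finite moment of order $p$, and \eqref{eq:moments} gives $\theta(A',c')>p$.
\end{proof}

\section{General case}\label{sc:general}

We now reduce each face of $W$ to the origin of a smaller system. For $I\subseteq\Delta$, let $V_I$ be the span of $I$ and $\pi_I$ the orthogonal projection onto it. The set $R_I=R\cap V_I$ is a root system with simple system $I$. Put
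\[A_I:=\pi_IA|_{V_I},\qquad\gamma_I:=\sum_{\alpha\in R_I^+}c(\alpha).\]
For $I\neq\emptyset$, the \emph{$I$-process} is the process in $V_I$ given by $R_I$, $A_I$ and the restriction of $c$. We write $\theta_I$ for its index.

\begin{theorem}[Hausdorff dimension for each face]\label{th:faces}
Let $(A,c)$ be regular and $I\neq\emptyset$. From every starting point, $\dim X^{-1}(F_I)=\theta_I$ almost surely. If $\theta_I=0$, then $X^{-1}(F_I)$ is almost surely empty.
\end{theorem}

\begin{proof}
\emph{Localization.} For any $I\subseteq\Delta$, let $\widehat X$ solve \eqref{eq:SDE} with the sum restricted to $R_I^+$. Thus $\pi_I\widehat X$ is the $I$-process and $(\Id-\pi_I)\widehat X=(\Id-\pi_I)(x+M)$. Each root in $R_+\setminus R_I^+$ has a positive coefficient on some simple root outside $I$. The omitted drift is therefore bounded on
\[U_{I,\varepsilon}:=\{x\in W:\ip{\beta}{x}>\varepsilon\text{ for all }\beta\in\Delta\setminus I\}.\]
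Since $A$ is invertible, Girsanov's theorem and uniqueness give the following statement.
\begin{itemize}
\item[(L)] Started at the same point of $U_{I,\varepsilon}$ and stopped on leaving this set, $X$ and $\widehat X$ have equivalent laws on bounded time intervals.
\end{itemize}
For $I=\emptyset$, the process $\widehat X$ is a non-degenerate Brownian motion. When killed on leaving the convex open set $U_{\emptyset,\varepsilon}$, it has a strictly positive density there. Also, $X$ is in the interior of $W$ at almost every time, because its drift terms are integrable. Applying (L) at rational times, we obtain a second statement.
\begin{itemize}
\item[(G)] For every $x\in W$, the measure $\int_0^\infty\Pbb_x(X(t)\in\cdot\,)\,\ud t$ is equivalent to Lebesgue measure on $W$.
\end{itemize}

\emph{The case $I=\Delta$.} Let $f(x)$ be the probability that $X^x$ ever visits the origin. For all $t>0$ we have $\E_0f(X(t))=\mathbf 1_{\{\theta>0\}}$, so $f=\mathbf 1_{\{\theta>0\}}$ almost everywhere by (G). Using (G) again, for every $x$ and almost every $t$, the probability that $X^x$ has a zero in $[t,\infty)$ is $\mathbf 1_{\{\theta>0\}}$. If $\theta=0$, there are thus no zeros at positive times. If $\theta>0$, the origin is reached almost surely, and the strong Markov property gives the claim. This conclusion applies to every $I$-process.

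\emph{Upper bound.} Each $t\in X^{-1}(F_I)$ lies in an interval with rational endpoints on which $X$ stays in $U_{I,1/n}$ for some $n$. Inside this set, $F_I$ is given by $\pi_Ix=0$. The Markov property, (L), the previous case and countable stability give $\dim X^{-1}(F_I)\leq\theta_I$. They also give emptiness when $\theta_I=0$.

\emph{Lower bound.} Let $\theta_I>0$. Let $H_t$ be the event that $X^{-1}(F_I)\cap(t,\infty)$ has dimension at least $\theta_I$, and put $u(x)=\Pbb_x(H_0)$. Then $\Pbb_x(H_t)=\E_xu(X(t))$.

Fix $y\in V_I$ in the chamber of $R_I$. There are $T$ and $L$ such that, with positive probability, $\|\widehat X^y\|\leq L$ on $[0,T]$ and the zeros of $\pi_I\widehat X^y$ in $[0,T]$ have dimension $\theta_I$. Let $z\in V_I^\perp$ satisfy $\ip{\beta}{z}>L+1$ for all $\beta\in\Delta\setminus I$. Such vectors form a non-empty open subset of $V_I^\perp$. On the event just described, $\widehat X^{y+z}=\widehat X^y+z$ stays in $U_{I,1}$ until time $T$, so $u(y+z)>0$ by (L). By Fubini's theorem, $u>0$ on a set of positive Lebesgue measure.

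By (G), $\Pbb_0(H_t)>0$ for some $t>0$. By scaling, this probability does not depend on $t>0$, so the decreasing intersection $\bigcap_tH_t$ has positive probability. This intersection is invariant under the map $B\mapsto\frac12B(4\,\cdot)$, which is ergodic for Wiener measure. It therefore has probability one. Now (G) gives $u=1$ almost everywhere. Finally, for every $x$ and almost every $t$ we get $u(x)\geq\E_xu(X(t))=1$.
\end{proof}

The faces $F_I$ with $I\neq\emptyset$ partition $\partial W$. For regular pairs, it follows that
\begin{equation}\label{eq:max}
\Theta(A,c)=\max_{I\neq\emptyset}\theta_I,
\end{equation}
and that there are no collisions if $\Theta=0$. By Theorem~\ref{th:continuity}, $\Theta$ is continuous on the regular pairs. Lemma~\ref{lm:radial} gives
\begin{equation}\label{eq:upper}
\theta_{\{\beta\}}=\Big(\frac12-k(\beta)\Big)_+,\qquad\theta_I\leq\Big(1-\frac{\tr A_I+2\gamma_I}{2\|A_I\|}\Big)_+,
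\end{equation}
where $\|A_I\|$ is the largest eigenvalue. If $|I|\geq2$, then $\tr A_I>\|A_I\|$. Hence, for $\mu>0$,
\begin{equation}\label{eq:strict}
|I|\geq2\ \text{ and }\ \gamma_I\geq\mu\tr A_I\quad\Longrightarrow\quad\theta_I\leq\Big(\frac12-\mu'\Big)_+\text{ for some }\mu'>\mu.
\end{equation}
If $J$ is a connected component of $I$, then $\pi_J$ maps the $I$-process to the $J$-process, so $\theta_I\leq\theta_J$. It thus suffices to take connected sets in \eqref{eq:max}.

\begin{proof}[Proof of Theorem~\ref{th:three}]
The lower bound follows from \eqref{eq:max} and \eqref{eq:upper}. Let $|I|\geq2$ and $a=\|A_I\|$. All eigenvalues of $A_I$ are at least $a/\Lambda$, so
\[\tr A_I\geq a+\frac a\Lambda,\qquad\gamma_I\geq\sum_{\beta\in I}k(\beta)\ip{\beta}{A\beta}\geq\frac{2k_*a}{\Lambda}.\]
By \eqref{eq:upper}, $\theta_I\leq(1/2-(1+4k_*)/(2\Lambda))_+$, which proves \eqref{eq:three}. For $\Lambda\leq3$ the two sides of \eqref{eq:three} agree, because
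\[\frac12-\frac{1+4k_*}{6}=\frac23\Big(\frac12-k_*\Big).\]

For sharpness, take the dihedral system with $m$ positive roots. Its chamber is a wedge of angle $\pi/m$. Let $v$ be the unit vector along its bisector, and put $A=\Id+(\Lambda-1)vv^\top$. Give the two simple roots the coupling
\[c(\beta)=k_*\ip{\beta}{A\beta}=k_*\Big(1+(\Lambda-1)\sin^2\frac{\pi}{2m}\Big),\]
and give every other positive root the coupling $m^{-2}$. As $m\to\infty$,
\[a_-=1+(\Lambda-1)\cos^2\frac{\pi}{2m}\to\Lambda,\qquad\delta\to\Lambda+1+4k_*.\]
Lemma~\ref{lm:radial} gives $\liminf\theta_\Delta\geq1/2-(1+4k_*)/(2\Lambda)$. Together with \eqref{eq:three}, this shows that $\Theta$ tends to the right-hand side of \eqref{eq:three}. For $\Lambda>3$ and $k_*=1/2$ the limit is positive, while \eqref{eq:formula} would give zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:range}]
The matrix $\Gamma$ is positive definite and irreducible, with non-positive off-diagonal entries. By the Perron--Frobenius theorem, $\Gamma w=\lambda w$ for a vector $w$ with positive entries. Every row of $\Gamma$ has a negative entry, so this equation gives $0<\lambda<k_*$.

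The operator $K_I=\sum_{\beta\in I}k(\beta)\beta\beta^\top$ on $V_I$ has the same eigenvalues as the principal submatrix of $\Gamma$ indexed by $I$. These are at least $\lambda$. Therefore
\[\gamma_I\geq\sum_{\beta\in I}k(\beta)\ip{\beta}{A\beta}=\tr(K_IA_I)\geq\lambda\tr A_I.\]
By \eqref{eq:max}--\eqref{eq:strict}, every value of $\Theta$ lies in the stated set.

To approach the upper end, put $v=\sum_{\beta\in\Delta}\sqrt{k(\beta)}\,w_\beta\,\beta$. Then $\sqrt{k(\beta)}\ip{\beta}{v}=\lambda w_\beta>0$, so $v$ is in the interior of $W$. For $\varepsilon\geq0$, let
\[A_\varepsilon=vv^\top+\varepsilon\,\Id,\qquad c_\varepsilon(\beta)=k(\beta)\ip{\beta}{A_\varepsilon\beta}\ \text{ for }\beta\in\Delta,\qquad c_\varepsilon(\alpha)=\varepsilon\ \text{ for }\alpha\notin\Delta.\]
For $\varepsilon>0$ this pair is regular and has the required wall multiplicities. The pair $(A_0,c_0)$ lies in $\cP$, and
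\[b_{c_0}(v)=\sum_{\beta\in\Delta}k(\beta)\ip{\beta}{v}\beta=\lambda v.\]
Lemma~\ref{lm:ray} and Theorem~\ref{th:continuity} give $\theta(A_\varepsilon,c_\varepsilon)\to(1/2-\lambda)_+$ as $\varepsilon\to0$.

The lower end $(1/2-k_*)_+$ is attained for $A=\Id$, by Theorem~\ref{th:three}. The regular pairs with the given wall multiplicities form a convex set on which $\Theta$ is continuous. All intermediate values are therefore attained.
\end{proof}

\section{Independent-particle case}\label{sc:particles}

The center of mass in \eqref{eq:particles} is a Brownian motion and does not affect collisions. After subtracting it, we obtain \eqref{eq:SDE} with a regular pair and the positive roots $(e_j-e_i)/\sqrt2$, $i<j$. A block $[i,j]$ corresponds to a connected set $I$ of $n=j-i$ simple roots. The space $V_I$ consists of the vectors supported on the block with coordinate sum zero, and
\begin{equation}\label{eq:block}
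A_I=\sum_{l=i}^j\sigma_l^2(\pi_Ie_l)(\pi_Ie_l)^\top,\qquad\tr A_I=\frac n{n+1}\sum_{l=i}^j\sigma_l^2.
\end{equation}
We write $\theta_{ij}$ for $\theta_I$. The set $\cT_{ij}$ is the union of the sets $X^{-1}(F_J)$ over all $J$ that have $I$ as a component. By Theorem~\ref{th:faces} and the inequality $\theta_J\leq\theta_I$, it almost surely has dimension $\theta_{ij}$, and it is empty if $\theta_{ij}=0$.

Our examples are perturbations of a block in which only the first particle carries noise. That particle pushes the others together, and they move as a single heavy particle.

\begin{lemma}\label{lm:hot}
Consider a block $[i,j]$ with non-negative variances and couplings, and let $n=j-i$. If $\sigma_i>0$, its parameters lie in the set $\cP$ of the root system $R_I$. Suppose moreover that $\sigma_i=1$, and that $\sigma_l=0$ and $c_{ll'}=0$ for all $l,l'>i$. Put $s_l=c_{i,i+1}+\dots+c_{il}$. If
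\[\frac{s_l}{l-i}\geq\frac{s_j}{n}>0\quad\text{for }i<l\leq j,\]
then $\theta_{ij}=(1/2-\mu)_+$ with $\mu=(n+1)s_j/n$.
\end{lemma}

\begin{proof}
Let $v=-\pi_Ie_i=(-n,1,\dots,1)/(n+1)$. This vector is in the range of $A_I$ when $\sigma_i>0$. For every non-zero ordered $x\in V_I$ we have $\ip{v}{x}=-x_i>0$, which proves the first claim.

Under the further assumptions, $A_I=vv^\top$ and $b_c(v)=(-s_j,c_{i,i+1},\dots,c_{ij})$. Hence
\[\mu v-b_c(v)=\sum_{l=i+1}^{j-1}\Big(s_l-\frac{l-i}{n}s_j\Big)(e_{l+1}-e_l).\]
The coefficients are non-negative and these roots vanish at $v$, so Lemma~\ref{lm:ray} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:particles}]
(a) Put $\mu_0=Nk/(2(N-1))$, and note that $\mu_0<k$. For each block, \eqref{eq:block} gives
\[\gamma_I\geq\frac k2\sum_{l=i}^{j-1}(\sigma_l^2+\sigma_{l+1}^2)\geq\frac{k(n+1)}{2n}\tr A_I\geq\mu_0\tr A_I.\]
By \eqref{eq:max}--\eqref{eq:strict}, every value of $\Theta$ lies in the stated set.

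Now take $\sigma_1=1$. Let all other variances and all couplings of non-neighbors tend to zero, keeping $k_{l,l+1}=k$. In the limit $c_{12}=k/2$ and all other couplings vanish. Lemma~\ref{lm:hot} and Theorem~\ref{th:continuity} give $\theta_{1N}\to(1/2-\mu_0)_+$. Equal variances give $\Theta=(1/2-k)_+$. The constraints are linear in $(\sigma_l^2,c_{ll'})$, so convexity and continuity give the intermediate values.

(b) Since $1-N^{-2}>1-(N-1)^{-2}$, we can choose $\mu_\pm$ with
\[0<\mu_-<\frac12-\frac1{2N^2},\qquad\mu_+>\frac12,\qquad\frac{\mu_-}{\mu_+}>1-\frac1{(N-1)^2}.\]
For an array $(\mu_{ij})_{i<j}$ with entries in $[\mu_-,\mu_+]$, put $s_{ii}=0$ and $s_{ij}=n\mu_{ij}/(n+1)$, where $n=j-i$. For $2\leq n\leq N-1$, any ratio of two entries exceeds $1-n^{-2}$. Therefore
\begin{equation}\label{eq:ratios}
\frac{s_{ij}}{s_{i,j-1}}=\frac{n^2}{n^2-1}\,\frac{\mu_{ij}}{\mu_{i,j-1}}>1,\qquad
\frac{s_{i,j-1}/(n-1)}{s_{ij}/n}=\frac{n+1}{n}\,\frac{\mu_{i,j-1}}{\mu_{ij}}>1.
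\end{equation}
For $0<\varepsilon\leq1$, define
\[\sigma_i^2=\varepsilon^i,\qquad c_{ij}=\varepsilon^i(s_{ij}-s_{i,j-1})\quad\text{for }i<j.\]
The couplings are positive by the first inequality in \eqref{eq:ratios}.

Fix a block $[i,j]$ and divide its variances and couplings by $\varepsilon^i$, which does not change $\theta_{ij}$. The resulting parameters extend continuously to the compact set
\[[0,1]\times[\mu_-,\mu_+]^{N(N-1)/2}\]
of values of $\varepsilon$ and of the array, and they lie in $\cP$. At $\varepsilon=0$, the second inequality in \eqref{eq:ratios} allows us to apply Lemma~\ref{lm:hot}. There we have
\[\theta_{ij}=\Big(\frac12-\mu_{ij}\Big)_+,\qquad1-\frac{\tr A_I+2\gamma_I}{2\|A_I\|}=\frac12-\mu_{ij}.\]
Both left-hand sides are uniformly continuous on the compact set, the first by Theorem~\ref{th:continuity}. In view of \eqref{eq:upper}, we can thus fix one $\varepsilon>0$ such that, for every block and every array,
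\[\mu_{ij}=\mu_-\ \Longrightarrow\ \theta_{ij}>\frac1{2N^2},\qquad\qquad\mu_{ij}=\mu_+\ \Longrightarrow\ \theta_{ij}=0.\]
The number $\theta_{ij}$ depends only on the entries $\mu_{ll'}$ with $i\leq l<l'\leq j$. We choose the entries in order of increasing $j-i$. At each step the intermediate value theorem gives $\mu_{ij}$ with $\theta_{ij}=d_{ij}$, and later choices do not change this value.
\end{proof}

\section{Invariant case}\label{sc:invariant}

Let $G_I$ be the group generated by the reflections along the roots in $I$. It permutes $R_+\setminus R_I^+$, and it acts irreducibly on $V_I$ when $I$ is connected \cite{Hum}. The average of the $G_I$-orbit of a vector $x$ is $x-\pi_Ix$.

\begin{proof}[Proof of Theorem~\ref{th:invariant}]
(a) Let $I$ be connected. The symmetric operator $\sum_{\alpha\in R_I^+}k(\alpha)\alpha\alpha^\top$ on $V_I$ commutes with $G_I$, so it equals $\mu_I\Id$ for a scalar $\mu_I$. Taking traces gives
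\[\mu_I=\frac1{|I|}\sum_{\alpha\in R_I^+}k(\alpha)\geq k_*,\qquad\gamma_I=\mu_I\tr A_I.\]
By \eqref{eq:upper}, $\theta_I\leq(1/2-\mu_I)_+$. Together with \eqref{eq:max} and the lower bound in \eqref{eq:three}, this proves \eqref{eq:formula}.

Take $v\in V_I$ in the interior of the chamber of $R_I$, and let $A=vv^\top+\varepsilon\,\Id$. At $\varepsilon=0$, the drift of the $I$-process at $v$ is
\[\sum_{\alpha\in R_I^+}k(\alpha)\ip{\alpha}{v}\alpha=\mu_Iv.\]
This identity also shows that $v$ is a positive combination of all roots in $I$, so the limiting pair lies in $\cP$. Lemma~\ref{lm:ray} and Theorem~\ref{th:continuity} give $\theta_I\to(1/2-\mu_I)_+$.

For a block of $m$ particles, $\mu_I=mk/2$. To approach the bound within \eqref{eq:particles}, take $\sigma_i=1$ and let the other variances tend to zero. In the limit $c_{il}=k/2$ for $i<l\leq j$, and the other couplings in the block vanish. Lemma~\ref{lm:hot} and Theorem~\ref{th:continuity} give $\theta_{ij}\to(1-mk)_+/2$.

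(b) Let $z$ be the maximizer of $\sum_{\alpha\in R_+}c(\alpha)\log\ip{\alpha}{x}-\|x\|^2/2$ in the interior of $W$. This is the peak vector that appears in the freezing limit of Dunkl processes \cite{AM}. It satisfies $b_c(z)=z$. We claim that
\begin{equation}\label{eq:peak}
\|\pi_Iz\|^2<\gamma_I\quad\text{for }\emptyset\neq I\subsetneq\Delta.
\end{equation}
The function $\Psi(x)=\sum_{\alpha\in R_+\setminus R_I^+}c(\alpha)\log\ip{\alpha}{x}$ is concave and $G_I$-invariant on the convex set where its logarithms are defined. By irreducibility, some $\beta\in\Delta\setminus I$ is not orthogonal to $I$. Since $z$ is an interior point, $\ip{\beta}{\cdot}$ is not constant on the $G_I$-orbit of $z$. Jensen's inequality over this orbit is therefore strict, and concavity gives
\[\Psi(z)<\Psi(z-\pi_Iz)\leq\Psi(z)-\ip{\nabla\Psi(z)}{\pi_Iz}.\]
Hence $\|\pi_Iz\|^2=\ip{b_c(z)}{\pi_Iz}=\gamma_I+\ip{\nabla\Psi(z)}{\pi_Iz}<\gamma_I$, which is \eqref{eq:peak}.

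Choose $a>2$ such that $a\|\pi_Iz\|^2<2\gamma_I$ for all these $I$, and let $A=a\,zz^\top+\varepsilon\,\Id$. For small $\varepsilon>0$ we have $\|A_I\|<2\gamma_I$, so \eqref{eq:upper} gives $\theta_I=0$ for every non-empty $I\subsetneq\Delta$. In particular $k_*\geq1/2$.

On the other hand, $v=\sqrt a\,z$ satisfies $b_c(v)=v/a$, and so it is a positive combination of all simple roots. Lemma~\ref{lm:ray} and Theorem~\ref{th:continuity} give $\theta_\Delta\to1/2-1/a>0$ as $\varepsilon\to0$. For small $\varepsilon>0$, Theorem~\ref{th:faces} now shows that $F_\Delta=\{0\}$ is the only face of $\partial W$ visited at positive times, and that its hitting times have positive dimension.
\end{proof}

\end{document}
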